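# Numerical Decomposition of a Convex Function with a Nearly Optimal Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a differentiable convex function, let $A$ have $p$ orthonormal columns, and let $\epsilon>0$. We split the range of $A$ into two orthogonal subspaces. On the whole unit ball of the first, $f$ stays within $\epsilon$ of $f(0)$. With any fixed probability less than one, $f$ reaches $f(0)+\epsilon$ within distance $\kappa=O(\sqrt p\,\log^4 2p)$ of the origin on every line through the origin in the second. The algorithm is randomized and takes polynomial time in exact real arithmetic. For some functions, no splitting has $\kappa<0.4\sqrt p$. Deterministic algorithms with polynomially many evaluations of $f$ and $\nabla f$ cannot guarantee a $\kappa$ of smaller order than $p/\log p$.

**Key Words.** Convex functions, cone of directions of constancy, numerical rank, ellipsoidal rounding, randomized algorithms.

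## 1. Introduction

A vector $d$ is a *direction of constancy* at $0$ of a convex function $f:\mathbb R^n\to\mathbb R$ if $f$ is constant on some segment $[0,\alpha d]$ with $\alpha>0$. The cone of these directions enters the optimality conditions for convex programs that have no constraint qualification (Ref. 1). It can be computed when $f$ is faithfully convex (Ref. 2), but it depends discontinuously on $f$.

Lamoureux and Wolkowicz (Ref. 3) therefore proposed a numerical substitute. Let $A$ be an $n\times p$ matrix with orthonormal columns. Call $(P,Q)$ a *decomposition* if the columns of $[P,Q]$ form an orthonormal basis of the range $\mathcal R(A)$. Either matrix may be empty. Theorem 2.1 of Ref. 3 finds a decomposition in which $f$ is almost constant along each column of $P$ and grows along each column of $Q$.

These bounds concern the columns, whereas a decision on numerical rank needs bounds on the subspaces. For $\epsilon>0$, we say that a decomposition has *gap* $\kappa$ if

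$$|f(x)-f(0)|\le\epsilon,\qquad x\in\mathcal R(P),\ \|x\|\le1, \tag{1}$$

$$\max\{f(x),f(-x)\}-f(0)\ge\epsilon\|x\|/\kappa,\qquad x\in\mathcal R(Q),\ \|x\|\ge\kappa. \tag{2}$$

Both signs are needed in (2), as linear functions show. We shall see in Section 5 that the algorithm of Ref. 3 can have a gap exponential in $p$.

Related later work treats stable preprocessing of semidefinite programs (Ref. 4), exact subspaces of variation (Ref. 5), and rank-revealing factorizations in general norms (Ref. 6). The best earlier bounds for (1) and (2) that we know come from ellipsoids. Suppose that the set

$$S=\{x\in\mathcal R(A):\max\{f(x),f(-x)\}\le f(0)+\epsilon\}$$

satisfies $\mathcal E\subset S\subset\kappa\mathcal E$ for a centered ellipsoid $\mathcal E$. Put the directions of the semiaxes of length at least $1$ into $P$, and the others into $Q$. This gives gap $\kappa$, and also

$$\|Q^\top x\|\le\kappa,\qquad x\in S. \tag{3}$$

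If $S$ is unbounded, one still obtains (1) and (2) by first intersecting it with a large ball. Thus John's theorem (Ref. 7) shows that gap $\sqrt p$ exists, while the shallow-cut ellipsoid method (Ref. 8, Section 4.6) computes gap $O(p)$ in polynomial time. Randomized rounding methods are also available (see Ref. 9). However, no method that delivers (1) and (3) with polynomially many evaluations can go below the order $p/\log p$; see Section 4.

In this paper, we give up (3) and compute gap $O(\sqrt p\log^4 2p)$, with high probability, in polynomial time. The algorithm is presented in Section 2, and its sampling and optimization errors are bounded in Section 3. Section 4 shows that the gap is optimal up to the logarithmic factor and that randomization is necessary.

We start from the $\ell$-position of Lewis, Figiel, and Tomczak-Jaegermann (Refs. 10 and 11), which maximizes a determinant under a Gaussian constraint. Dadush and Vempala (Ref. 12) compute it by convex programming. That position changes the inner product, which here is prescribed. Our new step is a different objective, built from sums of smallest eigenvalues. Its maximizer yields $O(\log 2p)$ blocks, orthogonal in the prescribed inner product, on which the sections and the projections of $S$ are controlled together. We split each block at random and apply Milman's low $M^*$ estimate.

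We work in exact real arithmetic, with Gaussian sampling and symmetric eigenvalue decompositions as basic operations. The polynomial that bounds the work has large degree, and we do not prove backward stability, as Ref. 3 does for its much cheaper method.

## 2. Algorithm

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_F$ is the orthogonal projection onto a subspace $F$. Set

$$J=\max\{J_0,\lceil2\log_2p\rceil\},\qquad \Lambda=2^J,\qquad\eta=\Lambda^{-7}.$$

Here $J_0\ge4$ is an absolute integer constant, fixed in the proof of Theorem 2.1. The constants in the estimates expressed in terms of $J$ do not depend on it. Note that $\Lambda\ge p^2$ and $\Lambda\ge4p$.

For $y\in\mathbb R^p$, let $\varphi(y)=\max\{f(Ay),f(-Ay)\}-f(0)$. This function is even and convex, and $|f(Ay)-f(0)|\le\varphi(y)$. Let $\nu$ be the norm with unit ball

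$$K=\{y:\varphi(y)\le\epsilon,\ \|y\|\le\Lambda\}.$$

Convexity gives $\nu(e_i)\le\max\{1,\varphi(e_i)/\epsilon\}$ for the coordinate vectors $e_i$. Hence

$$\|y\|/\Lambda\le\nu(y)\le L\|y\|,\qquad L=\sqrt p\,\max\{1,\varphi(e_1)/\epsilon,\dots,\varphi(e_p)/\epsilon\}. \tag{4}$$

Let $g$ be a standard Gaussian vector. Then $\ell(T)=(\mathbb E\,\nu(Tg)^2)^{1/2}$ is a norm on the $p\times p$ matrices, and it depends only on $TT^\top$. By (4), and because every contraction is a convex combination of orthogonal matrices,

$$\|T\|_F/\Lambda\le\ell(T)\le L\|T\|_F,\qquad \ell(TB)\le\ell(T)\|B\|, \tag{5}$$

where $\|\cdot\|_F$ is the Frobenius norm.

For a compact convex set $D=-D$, write $w(D)=\mathbb E\max_{y\in D}g^\top y$ and $\operatorname{rad}D=\max_{y\in D}\|y\|$. Orthogonal projections do not increase $w$, and

$$\operatorname{rad}D\le\sqrt{\pi/2}\;w(D). \tag{6}$$

We use two known inequalities. The first is Pisier's $K$-convexity estimate (Ref. 11, Theorem 2.5 and Lemma 3.10). For every subspace $F$,

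$$w(\Pi_FK)\le C\log(2p)\,\max\{\operatorname{tr}(\Pi_FZ):\ell(Z)\le1\}. \tag{7}$$

The second is the low $M^*$ estimate (see Ref. 13). Let $D\ne\{0\}$ lie in a Euclidean space of dimension $d$, and let $V$ be a uniformly random subspace of codimension $k$, where $0\le k<d$. Then

$$\mathbb E\exp\left[\frac{(k+1)\operatorname{rad}(D\cap V)^2}{C\,w(D)^2}\right]\le2. \tag{8}$$

For $k=0$, this follows from (6). For $k\ge1$, it is the integrated form of the tail bound in Ref. 14, Theorem 1.4 and Eq. (1.6), applied to a Gaussian matrix with null space $V$.

We now describe the convex program. Let $h_i(T)$ be $1$ plus the sum of the $i$ smallest singular values of $T$. On positive semidefinite matrices, $h_i$ is concave and monotone. Put

$$\mathcal C=\{T\succeq0:\ell(T)\le1\},\qquad h_i^*=\max_{\mathcal C}h_i.$$

By (5), $1\le h_i^*<\Lambda^2$. Suppose that we have estimates

$$\max\{1,h_i^*/2\}\le\tilde h_i\le h_i^*,\qquad i=1,\dots,p. \tag{9}$$

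Group the indices by the value of $\lfloor\log_2\tilde h_i\rfloor$. Let $M$ consist of the smallest and the largest index of each group. Then $\mu=|M|\le4J$, and for each $i$ there are $m',m\in M$ with

$$m'\le i\le m,\qquad h_m^*\le4h_{m'}^*. \tag{10}$$

Our objective is $\Phi(T)=\sum_{m\in M}\log h_m(T)$. We require a matrix $T$ such that

$$T\in\mathcal C,\qquad\Phi(T)\ge\max_{\mathcal C}\Phi-\eta. \tag{11}$$

Let $\tau_1\le\dots\le\tau_p$ be its eigenvalues. Fix corresponding orthonormal eigenvectors, and let $E_i$ be the span of the first $i$ of them. The first lemma bounds the projection of $K$ onto $E_i$ in terms of the first $i$ eigenvalues alone.

**Lemma 2.1.** Suppose that (9) and (11) hold. If $i=p$, or if $1\le i<p$ and $\tau_{i+1}-\tau_i\ge\Lambda^{-2}$, then

$$w(\Pi_{E_i}K)\le CJ^3h_i(T).$$

**Proof.** Let $Z$ be any matrix with $\ell(Z)\le1$, let $\theta>0$, and put $Y=T+\theta Z$. The matrix $Y'=(YY^\top)^{1/2}/(1+\theta)$ belongs to $\mathcal C$, and $h_m(Y)\le(1+\theta)h_m(Y')$ for all $m$. By (11),

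$$\Phi(T+\theta Z)\le\Phi(T)+\eta+\mu\theta. \tag{12}$$

We apply (12) twice. First, let $m\in M$, let $Z$ maximize $h_m$ over $\mathcal C$, and take $\theta=1/\mu$. Adding $\theta Z$ decreases no term of $\Phi$, and $h_m(T+\theta Z)\ge\theta h_m^*$. Hence $\log(\theta h_m^*/h_m(T))\le2$, so that

$$h_m^*\le8\mu\,h_m(T),\qquad m\in M. \tag{13}$$

Second, let $Z$ attain the maximum in (7) for $F=E_i$. Write matrices in blocks with respect to $E_i\oplus E_i^\perp$. Choose an orthogonal $O$ such that the leading block of $Z$, multiplied on the right by $O$, is positive semidefinite. Replacing $Z$ by $Z\operatorname{diag}(O,0)$ does not increase $\ell(Z)$ and does not decrease $\operatorname{tr}(\Pi_{E_i}Z)$. We may therefore assume that

$$T=\begin{bmatrix}T_1&0\\0&T_2\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1&0\\Z_2&0\end{bmatrix},\qquad Z_1\succeq0,\qquad\|Z\|\le\Lambda.$$

Put $Y=T+\eta Z$ and $G=T_1+\eta Z_1$. We claim that

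$$h_j(Y)\ge\begin{cases}(1-\eta)\,h_j(T),&j<i,\\(1-\eta)\,[h_j(T)+\eta\operatorname{tr}Z_1],&j\ge i.\end{cases} \tag{14}$$

This is clear if $i=p$, since then $Y=G$. Let $i<p$. We have

$$\|Y^\top(x,y)\|^2=\|Gx+\eta Z_2^\top y\|^2+\|T_2y\|^2.$$

Dropping the first term, or using $\|a+b\|^2\ge(1-\eta)\|a\|^2-\|b\|^2/\eta$, gives respectively

$$YY^\top\succeq\operatorname{diag}(0,T_2^2),\qquad YY^\top\succeq\operatorname{diag}\big((1-\eta)G^2,\ (\tau_{i+1}^2-\Lambda^{-5})I\big).$$

Moreover, $\|G\|\le\tau_i+\Lambda^{-6}\le\tau_{i+1}-\Lambda^{-2}/2$, and so

$$\tau_{i+1}^2-\|G\|^2\ge\Lambda^{-4}/4\ge\Lambda^{-5}.$$

Thus the $i$ smallest eigenvalues of the second diagonal matrix are those of $(1-\eta)G^2$. With singular values $\sigma_j$ in increasing order, we obtain $\sigma_j(Y)\ge(1-\eta)\sigma_j(G)$ for $j\le i$. The first diagonal matrix gives $\sigma_j(Y)\ge\tau_j$ for $j>i$. Since $G\succeq T_1$ and $\operatorname{tr}G=\operatorname{tr}T_1+\eta\operatorname{tr}Z_1$, the claim follows.

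Take $m',m$ as in (10). By (12) and (14),

$$\log\left(1+\frac{\eta\operatorname{tr}Z_1}{h_m(T)}\right)\le\eta+\mu\eta-\mu\log(1-\eta)\le4\mu\eta\le1.$$

Hence $\operatorname{tr}Z_1\le8\mu h_m(T)$. By (10) and (13),

$$h_m(T)\le h_m^*\le4h_{m'}^*\le32\mu h_{m'}(T)\le32\mu h_i(T).$$

Thus $\operatorname{tr}Z_1\le256\mu^2h_i(T)$, and (7) completes the proof. □

Next we group the eigenvectors into blocks.

**Lemma 2.2.** Suppose that (9) and (11) hold. From $T$ one can compute an orthogonal splitting of $\mathbb R^p$ into at most $3J$ subspaces $F$, and numbers $\beta_F\ge0$, such that

$$\beta_F\,\ell(\Pi_F)\le\sqrt{\dim F},\qquad w(\Pi_FK)\le CJ^3\sqrt p\,(1+\beta_F). \tag{15}$$

**Proof.** For $j=0,\dots,2J$, the eigenvalues cut the interval $(2^{j-J},2^{j-J+1})$ into at most $p+1\le\Lambda$ pieces. The longest piece has length at least $\Lambda^{-2}$. Let $c_j$ be its midpoint, and let $i_j$ be the number of eigenvalues below $c_j$. Lemma 2.1 applies to each nonzero $i_j$. Also,

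$$c_j\le4c_{j-1},\qquad i_{2J}=p,\qquad\tau_1+\dots+\tau_{i_0}\le2p/\Lambda\le1.$$

Start with $b=2J$. While $i_b>i_0$, choose $a\in\{1,\dots,b\}$ to maximize $c_{a-1}\sqrt{i_b-i_{a-1}}$. Let $F$ be spanned by the eigenvectors numbered $i_{a-1}+1,\dots,i_b$, and let $\beta_F>0$ be the maximum value. Then replace $b$ by $a-1$. This produces at most $2J$ blocks.

Consider one such block, with its values of $a$ and $b$. The eigenvalues of $T$ on $F$ exceed $c_{a-1}$. Hence $\Pi_F=TB$ with $\|B\|\le1/c_{a-1}$, and (5) gives the first inequality of (15).

If $1\le j\le b$ and $i_{j-1}<l\le i_j$, the choice of $a$ gives

$$\tau_l\le4c_{j-1}\le\frac{4\beta_F}{\sqrt{i_b-i_{j-1}}}\le\frac{4\beta_F}{\sqrt{i_b-l+1}}.$$

Summing over $l$ yields $h_{i_b}(T)\le2+8\beta_F\sqrt p$. Since $F\subset E_{i_b}$, Lemma 2.1 gives the second inequality.

Finally, if $i_0>0$, add the block $F=E_{i_0}$ with $\beta_F=0$. It satisfies (15) because $h_{i_0}(T)\le2$. □

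Let $A$, $\epsilon>0$, and $0<\delta\le1/2$ be given.

**Algorithm 2.1**

*Step 1.* Compute estimates (9), and form $M$.

*Step 2.* Compute $T$ satisfying (11). Section 3 shows how to perform Steps 1 and 2 with total failure probability at most $\delta/3$.

*Step 3.* Form the blocks of Lemma 2.2. For each block, set

$$k_F=\min\{\dim F,\ \lfloor\beta_F^2/(216J)\rfloor\}.$$

*Step 4.* Draw a uniformly random orthonormal basis of each block $F$, and mark its first $k_F$ vectors. Call the marked vectors $u_1,\dots,u_k$. By bisection, find numbers $\nu_j$ with $\nu(u_j)\le\nu_j\le2\nu(u_j)$. Accept the draw if

$$\nu_1^2+\dots+\nu_k^2\le1/9. \tag{16}$$

Otherwise draw again, up to $\lceil\log_2(3/\delta)\rceil$ times in all.

*Step 5.* Return $P=A[u_1,\dots,u_k]$, and let the columns of $Q$ be the images under $A$ of the unmarked vectors. If no draw was accepted, or an earlier step could not be completed, return $P$ empty and $Q=A$.

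**Theorem 2.1.** Algorithm 2.1 returns a decomposition $(P,Q)$ that always satisfies

$$|f(x)-f(0)|\le\epsilon\|x\|/3,\qquad\|P^\top\nabla f(x)\|\le\epsilon,\qquad x\in\mathcal R(P),\ \|x\|\le1. \tag{17}$$

With probability at least $1-\delta$, it also satisfies (2), and so has gap

$$\kappa=C\sqrt{p\log(1/\delta)}\,\log^4(2p). \tag{18}$$

The algorithm uses only values of $f$. Their number is polynomial in $p$, $\log L$, and $\log(1/\delta)$, with $L$ as in (4). The remaining work is polynomial in these quantities and $n$.

**Proof.** Suppose that a draw is accepted, and let $y$ lie in the span of the $u_j$. By (16) and the Cauchy–Schwarz inequality, $\nu(y)\le\|y\|/3$. Convexity gives $\varphi(y)\le\epsilon\nu(y)$ whenever $\nu(y)\le1$. This proves the first inequality of (17), even for $\|x\|\le3$. For $x,v\in\mathcal R(P)$ with $\|x\|\le1$ and $\|v\|=1$, it follows that

$$v^\top\nabla f(x)\le f(x+v)-f(x)\le2\epsilon/3+\epsilon/3.$$

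This is the second inequality. If $P$ is empty, (17) is trivial.

Now condition on an outcome of Steps 1 and 2 for which (9) and (11) hold. A uniformly random unit vector $u\in F$ satisfies $\mathbb E\,\nu(u)^2=\ell(\Pi_F)^2/\dim F$. By (15), a single draw has

$$\mathbb E\sum_j\nu_j^2\le4\sum_{F:\,k_F>0}\frac{k_F}{\beta_F^2}\le\frac{4\cdot3J}{216J}=\frac1{18}.$$

Each draw is therefore accepted with probability at least $1/2$. All draws are rejected with probability at most $\delta/3$.

For a single draw, let $V_F$ be the span of the unmarked vectors in $F$, and let $V$ be the sum of the $V_F$. Put

$$\rho_F=\operatorname{rad}\big((\Pi_FK)\cap V_F\big),\qquad\rho^2=\sum_F\rho_F^2.$$

If $y\in K\cap V$, then $\Pi_Fy\in(\Pi_FK)\cap V_F$ for every block. Hence

$$\operatorname{rad}(K\cap V)\le\rho. \tag{19}$$

If $k_F=\dim F$, then $\rho_F=0$. Otherwise $\beta_F^2\le216J(k_F+1)$, and (15) gives

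$$w(\Pi_FK)^2\le CJ^7p\,(k_F+1). \tag{20}$$

By (8), every block satisfies $\mathbb E\exp[\rho_F^2/(CJ^7p)]\le2$. There are at most $3J$ blocks, so convexity of the exponential yields

$$\mathbb E\exp[\rho^2/(CJ^8p)]\le2.$$

The accepted draw is distributed as a single draw conditioned on (16), and this conditioning at most doubles probabilities. By Markov's inequality, the accepted draw satisfies

$$\rho^2\le CJ^8p\log(12/\delta) \tag{21}$$

except with probability $\delta/3$. Adding the three failure probabilities, we see that (21) holds with probability at least $1-\delta$.

It remains to remove the truncation at radius $\Lambda$. By (6) and (20), every draw satisfies $\rho\le CJ^4p\le CJ^42^{J/2}$. We fix $J_0$ so large that the last quantity is less than $\Lambda=2^J$ for all $J\ge J_0$. We then choose the constant in (18) so that (21) implies $\rho<\kappa$.

Let $y\in V$ with $\|y\|\ge\kappa$, and put $y'=\min\{\kappa,\Lambda\}\,y/\|y\|$. Then $\rho<\|y'\|\le\Lambda$. By (19), $y'\notin K$, so $\varphi(y')>\epsilon$. Convexity gives

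$$\varphi(y)\ge\varphi(y')\,\|y\|/\|y'\|\ge\epsilon\|y\|/\kappa,$$

which is (2). The bound on the work follows from (4) and Theorem 3.1. □

The bounds of Ref. 3 on individual columns can be added at little cost, by applying the argument of that paper inside $\mathcal R(Q)$.

**Corollary 2.1.** With at most $2p+1$ gradient evaluations, one can find an orthonormal basis $[P',Q']$ of $\mathcal R(Q)$ such that the columns $p_j$ of $[P,P']$ and the columns $q_j$ of $Q'$ satisfy

$$|p_j^\top\nabla f(0)|\le\epsilon,\qquad|p_j^\top\nabla f(\pm p_j)|\le\epsilon,$$

$$f((1+t)q_j)-f(0)\ge-\epsilon+t\epsilon\quad(t\ge0),\qquad|q_j^\top\nabla f(0)|\le\epsilon\quad(j\ge2).$$

With probability at least $1-\delta$, the growth bound (2), with $\kappa$ as in (18), holds on all of $\mathcal R([P',Q'])$.

**Proof.** The columns of $P$ are covered by (17). Let $W=\mathcal R(Q)$. If $\|\Pi_W\nabla f(0)\|>\epsilon$, normalize this projection to obtain $q_1$, and replace $W$ by $W\cap q_1^\perp$. In that case $f((1+t)q_1)-f(0)\ge(1+t)\epsilon$. From now on, $\|\Pi_W\nabla f(0)\|\le\epsilon$.

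Choose a unit vector $x\in W$. If $|x^\top\nabla f(\pm x)|\le\epsilon$ for both signs, append $x$ to $P'$. Otherwise, after changing the sign of $x$ if necessary, $v=\Pi_W\nabla f(x)$ has norm greater than $\epsilon$. Append $q=v/\|v\|$ to $Q'$. For $t\ge0$,

$$f((1+t)q)\ge f(x)+(1+t)\|v\|-v^\top x\ge f(0)-\epsilon+t\epsilon.$$

Replace $W$ by the orthogonal complement in $W$ of the new column, and repeat until $W=\{0\}$. The last assertion is Theorem 2.1. □

The corollary contains the four inequalities of Theorem 2.1 of Ref. 3, for its tolerances $\epsilon_0\ge\epsilon_1=\epsilon$ and for $t\ge0$. Linear functions of one variable show that those inequalities cannot hold in general when $\epsilon_0<\epsilon_1$, or for all real $t$.

## 3. Error Analysis

The norm $\ell$ is an integral and cannot be evaluated exactly. We replace it by a sample average and show that the resulting errors fit within the tolerances in (9) and (11).

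**Theorem 3.1.** With probability at least $1-\delta/3$, estimates (9) and a matrix satisfying (11) can be computed within the work stated in Theorem 2.1.

**Proof.** Let $\zeta=\eta/(32J)$, so that $1/\zeta$ is bounded by a polynomial in $p$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$, and define the seminorm

$$\hat\ell(T)=\Big(\frac1N\sum_j\nu(Tg_j)^2\Big)^{1/2},\qquad N=\big\lceil128\,\zeta^{-2}\big(p^2\log(12/\zeta)+\log(6/\delta)\big)\big\rceil.$$

Fix $T$ with $\ell(T)=1$. For $z$ in the dual unit ball of $\nu$, we have $\|T^\top z\|^2=\mathbb E(z^\top Tg)^2\le1$. Hence $g\mapsto\nu(Tg)$ is $1$-Lipschitz, and $\hat\ell(T)$ is an $N^{-1/2}$-Lipschitz function of the sample. Its second moment is $1$, so the Gaussian Poincaré inequality places its mean in $[1-1/N,1]$. Gaussian concentration gives

$$\operatorname{Prob}\{|\hat\ell(T)-1|>\zeta/4\}\le2\exp(-N\zeta^2/128).$$

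The unit sphere of $\ell$ has a $(\zeta/4)$-net with at most $(12/\zeta)^{p^2}$ points. With probability at least $1-\delta/3$, we have $|\hat\ell-1|\le\zeta/4$ on the whole net. The maximum of $\hat\ell$ on the sphere is then at most $(1+\zeta/4)/(1-\zeta/4)\le1+\zeta$. Its minimum is at least $1-\zeta/4-(1+\zeta)\zeta/4\ge1-\zeta$. On this event, the convex set

$$\hat{\mathcal C}=\{T\succeq0:\hat\ell(T)\le1-\zeta\}$$

satisfies

$$(1-2\zeta)\mathcal C\subset\hat{\mathcal C}\subset\mathcal C. \tag{22}$$

We work in the space of symmetric matrices with the Frobenius norm. By (5) and (22), $\hat{\mathcal C}$ lies in the ball of radius $\Lambda$ about $0$ and contains the ball of radius $r_0=1/(4L\sqrt p)$ about $r_0I$. By (4), bisection evaluates $\nu$ to relative error $\xi$ with $O(\log(L\Lambda/\xi))$ values of $f$. This provides a weak membership oracle for $\hat{\mathcal C}$.

Extend $h_i$ from the semidefinite cone to all symmetric matrices by using eigenvalues in place of singular values. Extend $\Phi$ by also replacing $\log h$ with $h-1$ for $h<1$. These extensions are concave and $4J\sqrt p$-Lipschitz.

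By Ref. 8, Theorem 4.3.13, a concave function can be weakly maximized over a convex body given by a weak membership oracle and by inner and outer balls. The time is polynomial in the dimension and in the logarithms of the radii and the accuracy. Moving the answer slightly toward $r_0I$ makes it feasible, and the Lipschitz bound controls the loss. We can thus find a point of $\hat{\mathcal C}$ within $\eta/2$ of the maximum for each of our objectives. If the sample is bad, we stop at the same time bound.

By (22), the value found for $h_i$ lies between $(1-2\zeta)h_i^*-\eta/2$ and $h_i^*$, and it is at least $1$. This gives (9). For every $M$ with $\mu\le4J$, (22) also gives

$$\max_{\hat{\mathcal C}}\Phi\ge\max_{\mathcal C}\Phi+\mu\log(1-2\zeta)\ge\max_{\mathcal C}\Phi-\eta/2.$$

This gives (11). □

## 4. Lower Bounds

We now take $n=p$ and $A=I$. An *evaluation* returns both $f(x)$ and $\nabla f(x)$, and an algorithm has no other access to $f$. Parts (ii) and (iii) below adapt the device of hiding a perturbation of a ball from the queries (Refs. 15 and 16).

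**Theorem 4.1.** Let $\epsilon>0$ and $N\ge1$.

(i) There is a convex polynomial for which no decomposition has gap less than $0.4\sqrt p$.

(ii) Let $\kappa<p/(30\log8N)$. Every deterministic algorithm using at most $N$ evaluations fails to achieve gap $\kappa$ on some differentiable convex function with $L\le4\sqrt p$.

(iii) For the same $\kappa$, every randomized algorithm using at most $N$ evaluations achieves both (1) and (3) with probability at most $5/8$ on some such function.

**Proof.** For (i), let $f(x)=\epsilon\sum_i(2x_i^2)^p$. By (1), every unit vector of $\mathcal R(P)$ has all its coordinates at most $1/\sqrt2$ in absolute value. Each row of $P$ therefore has squared norm at most $1/2$, and $P$ has at most $p/2$ columns.

A vertex $z$ of $\mathcal R(Q)\cap[-1,1]^p$ then has at least $p/2$ coordinates equal to $\pm1$. The point $x=p^{-1/(2p)}z/\sqrt2$ satisfies $f(\pm x)\le\epsilon$. By (2),

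$$\kappa\ge\|x\|\ge p^{-1/(2p)}\sqrt p/2\ge0.4\sqrt p.$$

For (ii) and (iii), put $\theta=2\sqrt{\log(8N)/p}$ and $r=1/(5\theta)$. For a compact convex set $D=-D$, let

$$f_D(x)=4\epsilon\operatorname{dist}(x,D)^2.$$

This function is convex and differentiable, and it has $L\le4\sqrt p$. Let $D_0$ be the ball of radius $r$. Run the algorithm on $f_{D_0}$. Let $(P,Q)$ be the output, and let $u_j=x_j/\|x_j\|$ be the directions of the nonzero query points $x_j$.

Call a unit vector $v$ *hidden* if $|u_j^\top v|\le\theta$ for all $j$. By the standard bound for spherical caps, a uniformly random unit vector in a subspace of dimension $d\ge p/2$ is hidden with probability at least

$$1-2Ne^{-d\theta^2/2}\ge3/4.$$

For a unit vector $v$, define

$$D_-=\{x\in D_0:|v^\top x|\le r\theta\},\qquad D_+=\operatorname{conv}\big(D_0\cup\{\pm(r/\theta)v\}\big).$$

Suppose that $v$ is hidden. Both sets contain the points $\pm ru_j$ and lie in the slabs $|u_j^\top x|\le r$. In each of $D_0$, $D_-$, and $D_+$, the point nearest to $x_j$ is therefore $\min\{r,\|x_j\|\}u_j$. The algorithm receives the same answers for all three functions, and it returns the same $(P,Q)$. At least one of the following cases occurs.

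*Case (I):* $\|P^\top v\|\ge1/\sqrt2$. Some unit vector of $\mathcal R(P)$ is at distance at least $1/\sqrt2-1/5>1/2$ from $D_-$. Thus (1) fails for $f_{D_-}$.

*Case (II):* $\|Q^\top v\|\ge1/\sqrt2$. The point $x=(r/\theta)v$ has $f_{D_+}(\pm x)=0$, and

$$\|Q^\top x\|\ge\frac{p}{20\sqrt2\,\log8N}>\kappa.$$

Thus (3) fails for $f_{D_+}$. If $v\in\mathcal R(Q)$, then (2) fails as well.

One of $\mathcal R(P)$ and $\mathcal R(Q)$ has dimension at least $p/2$, and so contains a hidden vector. This proves (ii).

For (iii), choose $v$ uniformly on the sphere and choose between $D_-$ and $D_+$ by a fair coin, independently of the algorithm's random choices. The algorithm fails with probability at least $3/8$ on this random function, and hence on some fixed one. □

In particular, for fixed $\delta$, a deterministic algorithm needs $\exp(\Omega(\sqrt p/\log^4p))$ evaluations to guarantee the gap (18).

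## 5. Example

We finish by showing that growth along the columns of $Q$ says little about growth on its range. The construction is modeled on Kahan's triangular example for column pivoting (Ref. 17).

**Example 5.1.** Let $A=I_p$, let all tolerances equal $1$, and put

$$b_i=2e_i-\sum_{j<i}e_j,\qquad f(x)=\sum_{i=1}^p\Big(1+\frac1i\Big)\max\{|b_i^\top x|-1,\,0\}^2.$$

Since $|b_i^\top e_j|\le1$ for $i\ne j$, we have

$$\nabla f(0)=0,\qquad\nabla f(\pm e_j)=\pm2(1+1/j)\,b_j.$$

Suppose that the algorithm of Ref. 3 begins its $i$th step with the columns $e_i,\dots,e_p$. Its test quantity $|x^\top\nabla f(x)|$ equals $4(1+1/j)>1$ at $x=\pm e_j$. It therefore selects $\pm e_i$, and we take the plus sign. The projected gradient is a positive multiple of $e_i$, so $q_i=e_i$, and the Householder transformation leaves the columns $e_{i+1},\dots,e_p$. By induction, the output has $P$ empty and $Q=I_p$.

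Now let $z_i=\frac12(3/2)^{i-1}$. Then $b_i^\top z=1$ for all $i$, so $f$ vanishes on the segment $[-z,z]$. Condition (2) for this output therefore requires

$$\kappa>\|z\|\ge\tfrac12(3/2)^{p-1}.$$

The example also shows that inequality (24) in Corollary 2.1 of Ref. 3, which asserts growth on all of $\mathcal R(Q)$, is incorrect as stated. With $d=z$ and $t=1$ it would give $0\ge z_p-2$, which is false for $p\ge5$. Its proof omits the terms $\nabla f(x_i)^\top q_j$ with $j<i$.

For this function $L=2\sqrt p$. Algorithm 2.1 thus finds, in time polynomial in $p$ and with probability at least $0.99$, a decomposition with gap $O(\sqrt p\log^4 2p)$.
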